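\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{itemsep=2pt,topsep=2pt}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{Hidden Functional Forms in Difference-in-Differences with Time-Varying Covariates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

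\begin{document}
\maketitle

\begin{abstract}
Under staggered adoption, difference-in-differences estimators replace the history of time-varying covariates by a few controls in each cohort-period comparison. We show that, unless selection is restricted, this step imposes a functional form even when every comparison is estimated nonparametrically. Controlling for changes assumes the linear two-way fixed effects model. Controlling for base-period levels assumes that these covariates are irrelevant for every cohort but the first. Controlling for both assumes additivity. For any linear choice of controls, the hidden model is governed by the cuts of a graph on the time periods, and smooth nonlinear summaries offer no escape. When the choice of controls is wrong, the worst-case bias of nonparametric adjustment is, up to a constant, the distance to the hidden model. A maximum over cuts defines an effective dimension, which determines the minimax exponent for the average treatment effect on the treated under both correct and incorrect specifications.
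\end{abstract}

\noindent\textbf{JEL Codes:} C14, C21, C23

\medskip
\noindent\textbf{Keywords:} Difference-in-Differences, Time-Varying Covariates, Hidden Linearity Bias, Dimension Reduction, Staggered Adoption, Minimax Rates

\section{Introduction}

This paper asks what a researcher assumes when choosing how time-varying covariates enter a difference-in-differences (DiD) analysis. The starting point is that parallel trends holds given the entire history of the covariates. \citet{cc} show that the two-way fixed effects (TWFE) regression
\begin{equation}\label{eqn:twfe}
Y_{it}=\theta_t+\eta_i+\alpha D_{it}+X_{it}'\beta+e_{it}
\end{equation}
needs much more than this. Removing $\eta_i$ leaves only changes in the covariates, so any other dependence of trends on covariates produces what they call \emph{hidden linearity bias}. Their remedy is to estimate the effect for each cohort $g$ and period $t$ separately. The full history is usually too long to condition on, so each comparison uses a few controls: the change $X_t-X_{g-1}$, the base-period level $X_{g-1}$ as in \citet{cs}, or both. They leave this choice to the researcher. Since the controls may enter nonparametrically, the choice does not appear to involve a functional form.

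We show that it does. The untreated trend from period 1 to period 3 is the sum of the trends from 1 to 2 and from 2 to 3. With two cohorts, each of these three trends is given its own controls, and few functions satisfy all three exclusion restrictions at once. If each trend is an arbitrary function of the corresponding change in covariates, then all three are linear with a common slope. A researcher who replaces \eqref{eqn:twfe} by matching or machine learning on covariate changes has therefore kept the same model for untreated outcomes. Our four main results turn this observation into a general theory of covariate specifications.

First, we describe the \emph{hidden model} for every specification whose controls are linear in the history, which includes levels, changes, lags, averages and principal components. Regard the comparisons as the edges of a graph on the time periods. Apart from polynomial factors of bounded degree, each trend is a sum of functions of the controls shared by all comparisons crossing some cut of this graph (Theorem~\ref{thm:hidden}). We call the largest number of controls shared across a cut the \emph{effective dimension}.

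Second, a better choice of controls cannot avoid the problem. If a specification has no hidden restrictions, then some comparison must control for everything that is used between any two base periods. This holds even for smooth nonlinear summaries of the history (Theorem~\ref{thm:nofree}).

Third, these conclusions do not depend on the specification being exactly right. The worst-case bias of fully nonparametric adjustment is within a constant factor of the distance from the true trends to the hidden model (Theorem~\ref{thm:stable}). In a Gaussian benchmark with six or more periods, we compute the sharp constant. There, nonparametric adjustment for covariate changes removes less than 30\% of the worst-case bias of the linear model.

Fourth, the hidden model can be exploited. Suppose that the trends have smoothness $s$, the history has dimension $N$, and the specification has effective dimension $d^*$ and worst-case bias at most $\delta$. Up to a factor $n^{o(1)}$, the minimax error for the overall average treatment effect on the treated is
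\begin{equation}\label{eqn:rate}
n^{-1/2}+n^{-s/d^*}+\min\{\delta,\ n^{-s/N}\}
\end{equation}
(Theorem~\ref{thm:rate}). The number of controls in a comparison does not appear. With levels and changes of $k$ covariates, root-$n$ estimation is possible for $s>k/2$, whereas the threshold for one comparison taken alone is $k$. The rate is attained by nonnegative balancing weights that use neither outcomes nor a propensity score.

Several papers are close to ours. \citet{ccps} impose the levels-and-changes reduction on all pairs of periods. \citet{dk} note that an additive model is sufficient for it, and we show that it is also necessary. \citet{gsw} study when parallel trends survives whole classes of selection mechanisms and obtain separability requirements on the outcome model. We borrow that point of view, but take parallel trends given the history for granted and study the step that follows. \citet{rh} choose adjustment sets using causal diagrams. \citet{csx} use the overidentification in staggered designs to derive efficient estimators. They condition on one covariate vector in every comparison, a case in which the restrictions studied here do not arise. To our knowledge, the cut structure, its stability and the effective dimension are new. The mathematical tools are credited where they are used.

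Section~\ref{sec:setup} gives the setup. Section~\ref{sec:interpret} derives the hidden model, and Section~\ref{sec:stable} allows the specification to be wrong. Section~\ref{sec:estimation} treats covariate balance and estimation. Section~\ref{sec:application} returns to the specifications in the application of \citet{cc}, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Setup}\label{sec:setup}

There are $T$ periods, with $T$ fixed. A unit is first treated in period $G$ and stays treated afterwards. Never-treated units have $G=T+1$ and are indicated by $U=1$. The set of treated cohorts is $\bar{\mathcal G}$, and $\pi_g:=\P(G=g)>0$. We start the panel in the base period of the first cohort, so that $2\in\bar{\mathcal G}$. Potential outcomes are $Y_t(g)$ and $Y_t(0)$. The covariate history is
\[
W:=(X_1',\dots,X_T',Z')'\in\R^N,\qquad N=Tk+l,
\]
where $X_t\in\R^k$ varies over time and $Z\in\R^l$ does not. Treatment does not affect $W$. Discrete time-invariant covariates can be handled by working within their strata.

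\begin{assumption}[Sampling and No Anticipation]\label{ass:sampling}
The data are $n$ i.i.d.\ copies of $(Y_1,\dots,Y_T,W,G)$. Potential outcomes have finite second moments. For $t<G$, $Y_t=Y_t(0)$, and for $t\ge G$, $Y_t=Y_t(G)$.
\end{assumption}

\begin{assumption}[Overlap and Support]\label{ass:support}
$\P(U=1|W)>0$ almost surely. The law $P_0$ of $W$ given $U=1$ has a density that is bounded away from zero on each bounded subset of $\R^N$.
\end{assumption}

\begin{assumption}[Conditional Parallel Trends]\label{ass:pt}
For $t=2,\dots,T$, $\E[Y_t(0)-Y_{t-1}(0)|W,G]$ does not depend on $G$.
\end{assumption}

We maintain these assumptions throughout, and identities between functions hold almost everywhere. The targets are
\[
\ATT(g,t):=\E[Y_t(g)-Y_t(0)|G=g],\qquad
\ATT^o:=\sum_{g\in\bar{\mathcal G}}\sum_{t=g}^T\frac{\P(G=g|U=0)}{T-g+1}\,\ATT(g,t).
\]

\subsection{Identification}

A \emph{cell} is a pair $e=(u,t)$ with $u=g-1$, $g\in\bar{\mathcal G}$ and $t\ge g$. The cells form the edge set $\cE$ of a connected graph on $\{1,\dots,T\}$. Write $\Delta_e:=Y_t-Y_u$ and define the trend
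\[
m_e(w):=\E[\Delta_e|W=w,U=1].
\]
Assumptions~\ref{ass:sampling}--\ref{ass:pt} give $\ATT(g,t)=\E[\Delta_e-m_e(W)|G=g]$.

A \emph{specification} assigns to each cell a vector of controls $L_eW$, where $L_e$ is a matrix with row space $V_e\subseteq\R^N$. Nonparametric regression adjustment, weighting, matching and doubly robust estimators with these controls all target
\[
\ATT^L(g,t):=\E\big[\Delta_e-\E[\Delta_e|L_eW,U=1]\,\big|\,G=g\big].
\]
Let $r_e:=m_e-\E[m_e(W)|L_eW,U=1]$ be the part of the trend that the controls miss, and let $\|\cdot\|_p$ be the $L^p(P_0)$ norm.

\begin{proposition}\label{prop:bias}
Fix $P_0$ and the trends, and let $Q$ be the law of $W$ in cohort $g$. Then $\ATT^L(g,t)-\ATT(g,t)=\int r_e\,dQ$.
\begin{enumerate}[label=(\alph*)]
\item Over laws $Q\ne P_0$ with bounded density relative to $P_0$,
\[
\sup_Q\Big|\int r_e\,dQ\Big|=\|r_e\|_\infty,\qquad
\sup_Q\frac{|\int r_e\,dQ|}{\|dQ/dP_0-1\|_2}=\|r_e\|_2 .
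\]
\item Suppose that $P_0$ has an exponential moment and selection is logit, so that $dQ/dP_0\propto\exp(\gamma'w)$. If $r_e\ne0$, the bias is nonzero for almost every $\gamma$ in a neighborhood of zero.
\end{enumerate}
\end{proposition}

Fixed effects methods are meant to leave the relation between adoption and covariate histories unrestricted. By Proposition~\ref{prop:bias}, a specification is valid in this sense exactly when $r_e=0$ in every cell. This is the dimension reduction assumption that \citet[Section 6]{cc} make on the outcome regression.

\section{Interpreting Covariate Specifications}\label{sec:interpret}

Call an array $\nu=(\nu_e)_{e\in\cE}$ of locally integrable functions \emph{coherent} if $\nu_{(u,t)}=\mu_t-\mu_u$ for some functions $\mu_1,\dots,\mu_T$. The true array $m$ is always coherent. Call $\nu$ \emph{admissible} if it is coherent and each $\nu_e$ is a function of $L_ew$. The \emph{hidden model} $\cM$ is the set of admissible arrays. Thus the specification is valid if and only if $m\in\cM$.

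A \emph{cut} is a nonempty proper subset $A$ of the periods. Its boundary $\partial A$ consists of the cells with exactly one period in $A$. Define
\begin{equation}\label{eqn:dim}
V_A:=\bigcap_{e\in\partial A}V_e,\qquad
d_e:=\max_{A:\,e\in\partial A}\dim V_A,\qquad
d^*:=\max_A\dim V_A .
\end{equation}
The space $V_A$ holds the controls common to all comparisons that cross the cut, and $\Pi_A$ denotes the orthogonal projection onto it. We call $d_e$ and $d^*$ the effective dimensions of the cell and of the specification. Finally, let
\[
\cQ_e(D):=\{\nu_e:\ \nu\in\cM\text{ and every entry of $\nu$ is a polynomial of degree at most }D\}.
\]
This space can be computed by solving linear equations in the coefficients.

\begin{theorem}[The Hidden Model]\label{thm:hidden}
For every specification there is an integer $D_0$ such that the following holds for each cell $e$.
\begin{enumerate}[label=(\alph*)]
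\item If $\nu\in\cM$ is infinitely differentiable, there are infinitely differentiable functions $f_{A,\alpha}$ with
\[
\nu_e(w)=\sum_{A:\,e\in\partial A}\ \sum_{|\alpha|\le D_0}w^\alpha f_{A,\alpha}(\Pi_Aw).
\]
Every element of $\cM$ is a limit of such arrays, in $L^1$ on bounded sets.
\item Conversely, every sum $\sum_{A:\,e\in\partial A}f_A(\Pi_Aw)$ of locally integrable terms is the entry $\nu_e$ of some $\nu\in\cM$.
\item There are constants $c,C>0$ with $cD^{d_e}\le\dim\cQ_e(D)\le CD^{d_e}$ for all $D\ge1$.
\end{enumerate}
\end{theorem}

A cell appears to allow an arbitrary function of $\dim V_e$ variables. Theorem~\ref{thm:hidden} says that it allows arbitrary functions of only $d_e$ variables. If $d^*=0$, the specification is a parametric polynomial model. This happens easily. When a cohort adopts in every period, each cut is crossed by at least $T-1$ cells. Hence $d^*=0$ whenever the spaces $V_e$ are in general position and each omits at least $N/(T-1)$ directions, which is roughly one period's worth of covariates.

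For the three specifications in common use, the hidden model can be written down exactly.

\begin{corollary}\label{cor:three}
Suppose that cohorts adopt in periods 2 and 3, and possibly later. Then $\cM$ consists exactly of the following arrays.
\begin{enumerate}[label=(\alph*)]
\item \emph{Changes,} $L_eW=(X_t-X_u,Z)$. Here $d_e=l$ and
\[
\nu_{(u,t)}=\theta_t(Z)-\theta_u(Z)+(X_t-X_u)'\beta(Z).
\]
\item \emph{Base-period levels,} $L_eW=(X_u,Z)$. Here $d_e=k+l$ for the first cohort, $d_e=l$ for the others, and
\[
\nu_{(1,t)}=f(X_1,Z)+\theta_t(Z),\qquad \nu_{(u,t)}=\theta_t(Z)-\theta_u(Z)\quad(u\ge2).
\]
\item \emph{Levels and changes,} $L_eW=(X_t-X_u,X_u,Z)$. Here $d_e=k+l$ and
\[
\nu_{(u,t)}=f_t(X_t,Z)-f_u(X_u,Z).
\]
\end{enumerate}
\end{corollary}

If the second cohort adopts in a period $g_2>3$, the corollary applies after deleting periods $2,\dots,g_2-2$.

Without $Z$, part (a) is the model for untreated outcomes in \eqref{eqn:twfe}, which is also used by imputation estimators such as that of \citet{bjs}. \citet[Section 5]{cc} list five conditions that remove the misspecification bias of TWFE. The first three exclude covariates, the fourth is linearity, and the fifth is a constant slope. Part (a) shows that the first three imply the other two. Part (b) says that adjusting later cohorts for their base-period covariates is valid in general only when the adjustment is unnecessary. Part (c) says that the richest of the three specifications rules out every interaction between $X_u$ and $X_t$.

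One might hope to avoid such restrictions with other summaries, such as indices or learned representations. Suppose that cell $e$ controls for $\phi_e(W)$, where $\phi_e:\R^N\to\R^{N_e}$ is continuously differentiable and its Jacobian has full row rank. Let $V_e(w)$ be the row space of this Jacobian at $w$. Say that these controls have \emph{no hidden restrictions} if, for every cell $e$ and every bounded continuous $h$, there is a coherent array $\nu$ in $L^2(P_0)$ such that $\nu_e=h\circ\phi_e$ and each $\nu_{e'}$ is a function of $\phi_{e'}$. Let $\cE^*$ be the set of cells with both periods in $\{g-1:g\in\bar{\mathcal G}\}\cup\{T\}$.

\begin{theorem}[No Free Dimension Reduction]\label{thm:nofree}
If the controls $(\phi_e)$ have no hidden restrictions, then at each $w$ there is a cell $e^*\in\cE^*$ such that $V_e(w)\subseteq V_{e^*}(w)$ for all $e\in\cE^*$.
\end{theorem}

For example, suppose that every cell includes $(X_u,Z)$ among its controls, or that every cell includes $(X_t-X_u,Z)$. To avoid hidden restrictions, some cell must then have at least $|\bar{\mathcal G}|k+l$ controls. If every cell includes both and a cohort adopts in every period, some cell must have $N$ controls. Using the same summary in every cell, such as the time average of $X_t$, does avoid hidden restrictions. However, the time average already excludes the trends in \eqref{eqn:twfe} with $\beta\ne0$.

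\begin{remark}[Restrictions on selection]\label{rem:selection}
A specification with $m\notin\cM$ can still be valid if selection is restricted; see \citet{ccps} for conditions of this kind. The propensity score half of double robustness is one such restriction, and it too is stronger than it looks. If the odds of cohort $g$ against the never-treated are a function of $L_{(g-1,t)}W$ for every $t\ge g$, they are invariant along every $V_{(g-1,t)}^\perp$. They therefore depend only on the controls in $\bigcap_{t\ge g}V_{(g-1,t)}$. For $g<T$, this leaves $Z$ in case (a) of Corollary~\ref{cor:three} and $(X_{g-1},Z)$ in cases (b) and (c).
\end{remark}

\begin{remark}[Chained comparisons]
The proofs of Theorems~\ref{thm:hidden} and~\ref{thm:stable} apply to any connected graph of comparisons. Adding placebo cells can only shrink the hidden model. In the other direction, if only adjacent periods are compared, as in \citet{dk}, each edge is the entire boundary of a cut and there are no hidden restrictions. Theorem~\ref{thm:nofree} is thus a cost of adjusting each long difference separately.
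\end{remark}

\section{Approximately Correct Specifications}\label{sec:stable}

Few researchers believe that a specification holds exactly. The results so far would matter little if trends could be far from $\cM$ while every $r_e$ was small, since flexible estimators would then have little bias. The next theorem rules this out. For arrays, write $\|\nu\|_\infty:=\max_e\|\nu_e\|_\infty$ and $\|\nu\|_2^2:=\sum_e\|\nu_e\|_2^2$.

\begin{theorem}[Stability]\label{thm:stable}
Let $m$ be any square-integrable coherent array, with residuals $r=(r_e)$.
\begin{enumerate}[label=(\alph*)]
\item There is a constant $K_T$, depending only on $T$, such that for every specification and every $P_0$,
\[
\tfrac12\|r\|_\infty\le\inf_{\nu\in\cM}\|m-\nu\|_\infty\le K_T\|r\|_\infty .
\]
\item Suppose that the density of $P_0$ lies between two positive multiples of some nondegenerate Gaussian density. For every specification there is a constant $K$, not depending on $m$, such that
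\[
\|r\|_2\le\inf_{\nu\in\cM}\|m-\nu\|_2\le K\|r\|_2 .
\]
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:bias}, $\|r\|_\infty$ is the worst-case bias of nonparametric adjustment, and $\|r\|_2$ measures its worst-case bias per unit of covariate imbalance. In either sense, the bias is of the same order as the distance to the hidden model. No smoothness is required. The constant in part (a) does not depend on the number of covariates or on their distribution.

The best constant can be found in a leading case. Let $L_eW=X_t-X_u$. Let $\xi_e$ be $m_e$ minus the trend fitted by a TWFE regression of $Y_t$ on $X_t$ among never-treated units. This is the misspecification term in Theorem 3 of \citet{cc}, and $\int\xi_e\,dQ$ is the bias of linear imputation. Their Proposition 2 splits $\xi_e$ into five terms. The first three make up hidden linearity bias, and their sum is $r_e$.

\begin{proposition}\label{prop:sharp}
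Suppose that $T\ge3$ and a cohort adopts in every period $2,\dots,T$. Among never-treated units, let $X_t$ be the sum of an arbitrary square-integrable unit effect, a nonrandom period effect, and shocks $\varepsilon_t$ that are i.i.d.\ $N(0,\Sigma)$ with $\Sigma$ nonsingular. Then, for all trends,
\[
\|\xi\|_2^2\le\max\Big\{2,\ \frac{4T}{3T-6}\Big\}\,\|r\|_2^2,
\]
and the constant cannot be improved.
\end{proposition}

For $T\ge6$, hidden linearity bias therefore accounts for at least half of the total squared misspecification, whatever the true trends are. Equivalently, nonparametric adjustment for covariate changes retains at least a fraction $1/\sqrt2$ of the worst-case bias of linear imputation.

\section{Covariate Balance and Optimal Estimation}\label{sec:estimation}

A researcher who adopts a specification already bears the bias of its hidden model. This section shows how to obtain the precision of that model as well. Fix $s>0$, $q\ge0$, $0<\epsilon\le1/(T+1)$, and a constant $B\ge2\E\exp|\zeta|$, where $\zeta\sim N(0,I_N)$.

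\begin{assumption}[Regularity]\label{ass:reg}
For all cohorts $g$ and cells $e$:
\begin{enumerate}[label=(\roman*)]
\item $\pi_g\ge\epsilon$ and $\P(U=1|W)\ge\epsilon$;
\item $\E\exp|W|$, $\E\Delta_e^2$ and $\mathrm{Var}(\Delta_e|W,U=1)$ are at most $B$;
\item on the unit ball around each $w$, the H\"older norm of $m_e$ of order $s$ is at most $B(1+|w|)^q$.\footnote{This norm bounds all derivatives of order up to $j=\lceil s\rceil-1$, and the H\"older constants with exponent $s-j$ of the derivatives of order $j$.}
\end{enumerate}
\end{assumption}

For $\delta\in[0,1]$, let $\mathcal P(\delta)$ be the set of distributions that satisfy Assumptions~\ref{ass:sampling}--\ref{ass:reg} and $\|r\|_\infty\le\delta$. Propensity scores and covariate densities need not be smooth, and covariates may be arbitrarily persistent. Constants below may depend on $(s,q,\epsilon,B)$ and on the specification, but not on $n$, $\delta$ or the distribution.

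\subsection{A Balance Diagnostic}

For $a,b\in\R^n$, write $\langle a,b\rangle_n:=n^{-1}\sum_ia_ib_i$ and $\|a\|_n^2:=\langle a,a\rangle_n$. We identify a function with its values in the sample. Let $\lambda$ and $R$ range over $\{1,2,4,\dots\}$. Define the shells $S_1:=\{|w|\le1\}$ and $S_R:=\{R/2<|w|\le R\}$ for $R\geq 2$, and let $\hat P_R$ be the share of the sample in $S_R$. Let $H_{\lambda,R}$ be the hat matrix for the regressors $\{p\,\mathbf 1_{S_R}:p\in\cQ_e(4\lambda R)\}$. The imbalance of a vector of signed weights $a$ is
\[
\cI_e(a):=\sum_{\lambda,R}\lambda^{-s}R^q\,\hat P_R^{1/2}\,\|H_{\lambda,R}\,a\|_n .
\]

\begin{proposition}\label{prop:balance}
For every distribution in $\mathcal P(\delta)$, every sample and every $a\in\R^n$,
\[
|\langle a,m_e\rangle_n|\le C\,\cI_e(a)+\frac{C\delta}{n}\sum_{i=1}^n|a_i|(1+|W_i|)^q .
\]
\end{proposition}

The left side is the contribution of untreated trends to the contrast $\langle a,\Delta_e\rangle_n$. The proposition identifies which functions of the covariates need to be balanced: the admissible polynomials are enough. Like the diagnostics of \citet{cc}, $\cI_e$ does not use the outcomes.

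\subsection{The Minimax Rate}

For $e=(g-1,t)$, let $\hat a$ solve the strictly convex program
\begin{equation}\label{eqn:program}
\min_a\ \cI_e(a)^2+n^{-1}\|a\|_n^2\quad\text{subject to}\quad a_i=\ind{G_i=g}-U_i\vartheta_i,\quad 0\le\vartheta_i\le1/\epsilon .
\end{equation}
With $\hat\pi_g$ the sample share of cohort $g$ and $\tilde\pi_g:=\max\{\hat\pi_g,\epsilon\}$, set
\[
\widehat{\ATT}(g,t):=\langle\hat a,\Delta_e\rangle_n/\tilde\pi_g .
\]
Define $\widehat{\ATT}{}^o$ by aggregating these estimates, with cohort shares proportional to $\tilde\pi_g$. Let $\psi_n(d)$ equal $n^{-1/2}$ if $s>d/2$, $n^{-1/2}\log n$ if $s=d/2$, and $n^{-s/d}$ if $s<d/2$. We use the convention $n^{-s/0}=0$.

\begin{theorem}[Minimax Rate]\label{thm:rate}
Fix any specification.
\begin{enumerate}[label=(\alph*)]
\item For $n\ge2$, uniformly over $\mathcal P(\delta)$, the root mean squared error of $\widehat{\ATT}(g,t)$ is at most $C\{\psi_n(d_e)+\delta\}$, and that of $\widehat{\ATT}{}^o$ is at most $C\{\psi_n(d^*)+\delta\}$.
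\item Let $\varrho_n$ denote the expression in \eqref{eqn:rate}. For every $\eta>0$ there is $c_\eta>0$ such that, for all large $n$ and all $\delta\in[0,1]$,
\[
c_\eta\,n^{-\eta}\varrho_n\ \le\ \inf_{\hat\theta}\sup_{\mathcal P(\delta)}\big\{\E(\hat\theta-\ATT^o)^2\big\}^{1/2}\ \le\ C\varrho_n\log n,
\]
where the infimum is over all estimators.
\item Part (b) holds for $\ATT(g,t)$, with $d_e$ in place of $d^*$, whenever the maximum defining $d_e$ is attained by a cut $A\subseteq\{g,\dots,T\}$. This covers every cell in Corollary~\ref{cor:three}.
\end{enumerate}
\end{theorem}

Under a correct specification, $\ATT^o$ can therefore be estimated at the rate $n^{-1/2}$ if $s>d^*/2$, and cannot if $s<d^*/2$. For comparison, apply part (c) to the specification that restricts only cell $e$. The cut $\{t\}$ then gives $d_e=\dim V_e$. So a method whose guarantee rests on that cell's restriction alone cannot guarantee an exponent better than $\min\{1/2,s/\dim V_e\}$. The improvement to $d_e$ comes entirely from assumptions that the researcher has already made in the other cells.

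The last term in \eqref{eqn:rate} says when a specification should be abandoned. Up to the factors in part (b), it is optimal to use the hidden model as long as $\delta\le n^{-s/N}$, and to condition on the full history otherwise.

\begin{remark}[Relation to cross-sectional results]
Trading worst-case imbalance against variance, as in \eqref{eqn:program}, follows \citet{kallus}, \citet{ak} and \citet{hw}. The lower bound combines the perturbations of \citet{robins} with moment matching as in \citet{lns}. The new content of Theorem~\ref{thm:rate} is the dimension that enters the rate and its robustness to $\delta>0$. These come from Theorems~\ref{thm:hidden} and~\ref{thm:stable}.
\end{remark}

\section{Application}\label{sec:application}

\citet{cc} compare the three specifications of Corollary~\ref{cor:three} in a study of stand-your-ground laws. Their data contain twelve time-varying covariates and a discrete region variable. We report no new estimates. Table~\ref{tab:app} evaluates our results for a design of that size, treating region as a stratum and taking the first two cohorts to adopt in consecutive years.

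\begin{table}[ht]
\centering\small
\caption{Three Specifications with $k=12$ and $l=0$}\label{tab:app}
\medskip
\begin{tabular}{llcccc}
\toprule
&&&&\multicolumn{2}{c}{Root-$n$ estimation}\\
\cmidrule(lr){5-6}
Controls&Hidden model&$\dim V_e$&$d_e$&One cell&All cells\\
\midrule
Changes&Linear, constant slope&12&0&$s>6$&any $s$\\
Levels, first cohort&One function of $X_1$&12&12&$s>6$&$s>6$\\
Levels, later cohorts&No covariate effect&12&0&$s>6$&any $s$\\
Levels and changes&Additive over periods&24&12&$s>12$&$s>6$\\
\bottomrule
\end{tabular}

\medskip
\parbox{.93\textwidth}{\textit{Notes:} The last two columns give the smoothness threshold from Theorem~\ref{thm:rate} when the specification is imposed on one cell only and when it is imposed on all cells.}
\end{table}

On the basis of balance and effective sample size, those authors favor base-period levels. Corollary~\ref{cor:three} adds a consideration on the other side. As a model for trends, that specification does not relax TWFE, because the two hidden models overlap only when the time-varying covariates have no effect. If these covariates matter for later cohorts, the case for it has to rest on a restriction on selection, as in Remark~\ref{rem:selection}. Only the specification with both levels and changes allows nonlinear effects or time-varying slopes for all cohorts. Under that specification it is enough to balance the distributions of $X_{g-1}$ and of $X_t$ separately within region.

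\section{Conclusion}\label{sec:conclusion}

Hidden linearity is one case of a general phenomenon. When overlapping long differences are adjusted for different summaries of a covariate history, the requirement that trends add up turns exclusion restrictions into functional forms. The cuts of the comparison graph describe these forms. The resulting model determines both the worst-case bias of flexible estimators and the best attainable rate.

Our results have limits. They concern a fixed number of periods and continuously distributed time-varying covariates with full support. The constants in Theorem~\ref{thm:stable} may be large outside the case of Proposition~\ref{prop:sharp}. Theorem~\ref{thm:rate} determines the minimax exponent, but not subpolynomial factors or the efficient variance.

\appendix

\section{Proofs for Sections~\ref{sec:setup} and~\ref{sec:interpret}}

We use throughout that a locally integrable function is a function of $L_ew$ if and only if it is invariant under translations by $V_e^\perp$. Equivalently, its distributional derivatives along $V_e^\perp$ vanish.

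\begin{proof}[\textbf{Proof of Proposition~\ref{prop:bias}}]
Iterated expectations give $\E[\Delta_e|L_eW,U=1]=m_e-r_e$, which yields the bias formula. For the first supremum in (a), take $Q$ to be $P_0$ conditioned on a set where $r_e$ or $-r_e$ approaches its essential supremum. For the second, $\int r_e\,dP_0=0$, so the bias equals $\int r_e(dQ/dP_0-1)\,dP_0$ and Cauchy--Schwarz gives the upper bound. It is approached by $dQ/dP_0=1+ch$, where $h$ is a bounded mean-zero $L^2$ approximation to $r_e$ and $c$ is small.

In (b), the bias is a positive multiple of $\int r_e\exp(\gamma'w)\,dP_0$. This Laplace transform is finite and analytic on a ball around zero. If $r_e\ne0$, it is not identically zero there, so its zero set has measure zero.
\end{proof}

A polynomial $p\in\C[z_1,\dots,z_N]$ acts on functions as the differential operator $p(\partial)$. For a subspace $V\subseteq\R^N$, let $I(V)$ be the ideal generated by the linear forms $v'z$ with $v\in V^\perp$. Its zero set is the complexification $V^{\C}$. Annihilating sums of ridge functions by products of derivatives is a classical device \citep{pinkus}. The next lemma applies it along all paths of the graph at once.

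\begin{lemma}\label{lem:ideal}
There is an integer $D_0$ such that, for each cell $e$ and each $\nu\in\cM$, the ideal $\bigcap_{A:\,e\in\partial A}I(V_A)^{D_0+1}$ annihilates $\nu_e$.
\end{lemma}

\begin{proof}
Let $e=(u,t)$, and let $\Gamma$ be a simple path from $u$ to $t$, possibly $e$ itself. By coherence, $\nu_e=\sum_{e'\in\Gamma}\pm\nu_{e'}$. Since $I(V_{e'})$ annihilates $\nu_{e'}$, the ideal
\[
J:=\sum_\Gamma\ \prod_{e'\in\Gamma}I(V_{e'})
\]
annihilates $\nu_e$.

Let $z$ be a common zero of $J$. Then every path $\Gamma$ contains a cell $e'$ with $z\in V_{e'}^{\C}$. Let $A$ be the set of periods that can be reached from $t$ using only cells with $z\notin V_{e'}^{\C}$. Then $t\in A$, $u\notin A$, and $z\in V_{e'}^{\C}$ for all $e'\in\partial A$. Thus the zero set of $J$ is contained in $\bigcup_{A:\,e\in\partial A}V_A^{\C}$.

Write $J$ as a finite intersection of primary ideals $J_i$. The zero set of $J_i$ is irreducible, so it lies in a single $V_A^{\C}$ with $e\in\partial A$. By the Nullstellensatz, $J_i$ contains a power of $I(V_A)$. Choose $D_0$ large enough for all $i$ and all cells. Then the ideal in the statement is contained in $J$.
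\end{proof}

We also need the Ehrenpreis--Malgrange theorem \citep[Section 7.6]{hormander}. Let $p_1,\dots,p_j$ be polynomials and $F_1,\dots,F_j\in C^\infty(\R^N)$. Suppose that $\sum_iq_i(\partial)F_i=0$ whenever the polynomials $q_i$ satisfy $\sum_iq_ip_i=0$. Then the system $p_i(\partial)h=F_i$ has a solution $h\in C^\infty(\R^N)$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hidden}}]
(a) Suppose that a smooth $f$ is annihilated by $I\cap\tilde I$, where the ideals $I$ and $\tilde I$ have generators $p_i$ and $\tilde p_j$. Consider the system
\[
p_i(\partial)h=0,\qquad\tilde p_j(\partial)h=\tilde p_j(\partial)f .
\]
If $\sum q_ip_i+\sum\tilde q_j\tilde p_j=0$, then $\sum\tilde q_j\tilde p_j$ lies in $I\cap\tilde I$ and annihilates $f$. The system therefore has a smooth solution. Hence $f=h+(f-h)$, where $I$ annihilates the first term and $\tilde I$ the second.

By Lemma~\ref{lem:ideal} and induction, $\nu_e=\sum_Ah_A$, with $h_A$ smooth and annihilated by $I(V_A)^{D_0+1}$. All derivatives of $h_A$ of order $D_0+1$ along $V_A^\perp$ vanish. By Taylor's formula, $h_A$ is a polynomial of degree at most $D_0$ in $w-\Pi_Aw$, with coefficients that are smooth functions of $\Pi_Aw$. Taking real parts gives the representation. Convolution with a smooth compactly supported kernel preserves admissibility, which gives the last claim.

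(b) For one cut $A$, take $\mu_t=\pm\ind{t\in A}f_A(\Pi_Aw)$. The resulting entry is zero for $e'\notin\partial A$. For $e'\in\partial A$ it is $\pm f_A(\Pi_Aw)$, which is a function of $L_{e'}w$ because $V_A\subseteq V_{e'}$. Choose the sign to suit $e$ and sum over cuts.

(c) The lower bound follows from the construction in (b) with polynomial $f_A$. For the upper bound, the pairing $(p,f)\mapsto(p(\partial)f)(0)$ is nondegenerate on polynomials of degree at most $D$. By Lemma~\ref{lem:ideal}, $\cQ_e(D)$ is orthogonal to those that lie in $\bigcap_AI(V_A)^{D_0+1}$. So its dimension is at most the sum over $A$ of the codimensions of $I(V_A)^{D_0+1}$ among polynomials of degree at most $D$. In coordinates adapted to $V_A\oplus V_A^\perp$, each codimension counts the monomials of degree at most $D$ that have degree at most $D_0$ in the second block. Their number is $O(D^{\dim V_A})$.
\end{proof}

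\begin{proof}[\textbf{Proof of Corollary~\ref{cor:three}}]
The displayed arrays are admissible. Conversely, a coherent array is determined by its entries $\nu_{(1,t)}$, and
\begin{equation}\label{eqn:triangle}
\nu_{(1,2)}+\nu_{(2,t)}=\nu_{(1,t)},\qquad t\ge3 .
\end{equation}
Fix the value of $Z$ outside a null set and suppress it.

(a) Equation \eqref{eqn:triangle} reads $a(x)+b_t(y)=c_t(x+y)$, with $x=X_2-X_1$ and $y=X_t-X_2$. This is Pexider's equation \citep{aczel}. Differentiating once in $x$ and once in $y$, in the sense of distributions, shows that $c_t$ is affine. Differentiating in $x$ alone shows that $a$ is affine with the same slope. The slope therefore does not depend on $t$.

(b) By \eqref{eqn:triangle}, $\nu_{(2,t)}$ is a function of $X_1$. It is also a function of $X_2$, so it is constant.

(c) For $t\ge2$, let $f_t(X_t)$ be the average of $\nu_{(1,t)}$ over $X_1$ in the unit cube. Averaging \eqref{eqn:triangle} gives $\nu_{(2,t)}=f_t-f_2$. Hence $\nu_{(1,t)}-f_t=\nu_{(1,2)}-f_2$ for all $t$. This common function depends only on $(X_1,X_2)$ and also only on $(X_1,X_3)$. It is therefore a function $-f_1(X_1)$.

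It remains to compute $d_e$. Every cell lies in a triangle, so every cut is crossed by at least two cells. Two distinct cells share only $Z$ in (a), and at most $Z$ and one period's covariates in (c). The cut $\{t\}$ attains these bounds. In (b), the cut $\{2,\dots,T\}$ gives $d_{(1,t)}=k+l$. A cut that separates $u\ge2$ from $t$ is also crossed by $(1,u)$ or $(1,t)$, so its shared controls are exactly $Z$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:nofree}}]
The cells in $\cE^*$ form a complete graph, and paths and cuts in this proof refer to that graph. Fix $w$, a cell $e=(u,t)\in\cE^*$ and $z\in V_e(w)$. Then $z$ is the gradient at $w$ of $\omega:=a'\phi_e$ for some vector $a$.

\emph{Step 1: every path from $u$ to $t$ contains a cell $e'$ with $z\in V_{e'}(w)$.} Suppose that a path $\Gamma$ contains no such cell. The pairs $(h,\nu)$ in the definition of no hidden restrictions form a Banach space, under the supremum norm for $h$ and the $L^2(P_0)$ norm for $\nu$. The projection $(h,\nu)\mapsto h$ is onto. By the open mapping theorem, there are such arrays $\nu^j$, bounded in $L^2(P_0)$, with $\nu^j_e=\cos(j\omega)$ for $j=1,2,\dots$.

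For each $e'\in\Gamma$, the map $(\phi_{e'},\omega)$ has a Jacobian of full row rank at $w$. It therefore extends to $C^1$ coordinates $(y,v,x)$ near $w$, with $y=\phi_{e'}$ and $v=\omega$. Take a continuous $\chi\ge0$, not identically zero, with compact support inside all of these neighborhoods. Let $\tilde\chi$ be the density of the measure $\chi\,dw$ in the coordinates for $e'$, and put
\[
\kappa_j(y):=\int\tilde\chi(y,v,x)\cos(jv)\,dv\,dx .
\]
Then $|\kappa_j|\le\kappa_0$, and $\kappa_j\to0$ pointwise by the Riemann--Lebesgue lemma. Since $\nu^j_{e'}$ depends only on $y$, Cauchy--Schwarz gives
\[
\Big(\int\chi\cos(j\omega)\,\nu^j_{e'}\,dw\Big)^2\le\int\chi\,(\nu^j_{e'})^2\,dw\ \int_{\kappa_0>0}\frac{\kappa_j^2}{\kappa_0}\,dy\ \longrightarrow\ 0 .
\]
Here the first factor is bounded by Assumption~\ref{ass:support}, and the second tends to zero by dominated convergence. Summing along $\Gamma$ with signs gives $\int\chi\cos^2(j\omega)\,dw\to0$. But the Riemann--Lebesgue lemma shows that this integral tends to $\frac12\int\chi\,dw>0$, a contradiction.

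\emph{Step 2.} Let $V_A(w):=\bigcap_{e'\in\partial A}V_{e'}(w)$. As in Lemma~\ref{lem:ideal}, Step 1 implies that $z\in V_A(w)$ for some cut with $e\in\partial A$. A real vector space is not a finite union of proper subspaces. Hence $V_e(w)=V_{A(e)}(w)$ for a single cut $A(e)$.

Choose $e^*$ to maximize $\dim V_e(w)$ over $\cE^*$. Every $e'\in\partial A(e^*)$ has $V_{e'}(w)\supseteq V_{e^*}(w)$, and maximality forces equality. In a complete graph, $\partial A(e^*)$ is a connected spanning subgraph. For any $e$, it therefore contains a cell $e'\in\partial A(e)$. Thus $V_e(w)\subseteq V_{e'}(w)=V_{e^*}(w)$.
\end{proof}

\section{Proofs for Section~\ref{sec:stable}}

Theorem~\ref{thm:stable} is a stability result in the sense of \citet{hyers}. It rests on two decomposition lemmas. In both, $(c_e)_{e\in\cE}$ are fixed vectors in a Euclidean space, and a \emph{representation} of a vector-valued function $F$ is an identity $F=\sum_ec_eh_e$ in which each $h_e$ is a scalar function of $L_ew$. The first lemma is a vector-valued version of the periodic decomposition theorems of \citet{lr} and \citet{gajda}, and uses their idea of averaging over translations.

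\begin{lemma}\label{lem:sup}
If a bounded $F$ has a representation, then it has one with $\max_e\|h_e\|_\infty\le C\|F\|_\infty$, where $C$ depends only on the vectors $c_e$.
\end{lemma}

\begin{proof}
For $f\in L^\infty(\R^N)$, average $f(\cdot+v)$ over $v$ in the ball of radius $j$ in $V_e^\perp$. Let $M_ef$ be the weak-$*$ limit of these averages along a fixed free ultrafilter. The operator $M_e$ is a linear contraction, commutes with all translations, and fixes functions that are invariant along $V_e^\perp$. Its values are invariant along $V_e^\perp$, because a fixed shift changes a vanishing fraction of a large ball. The operators $M_e$ need not commute with one another, so we fix an order of the cells.

For $S\subseteq\cE$, let $F_S$ be the result of applying to $F$, in that order, $M_e$ for $e\in S$ and $\mathrm{Id}-M_e$ for $e\notin S$. Then $F=\sum_SF_S$ and $\|F_S\|_\infty\le2^{|\cE|}\|F\|_\infty$. For $e\in S$, the function $F_S$ is invariant along $V_e^\perp$, since the operators applied after $M_e$ commute with translations.

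We claim that $F_S$ takes values in $\mathrm{span}\{c_e:e\in S\}$. Let $y$ be orthogonal to this span, and write $\nabla_vf:=f(\cdot+v)-f$. The given representation shows that $y'F$ is annihilated by $\prod_{e\notin S}\nabla_{v_e}$ for all choices of $v_e\in V_e^\perp$. Applying any $M_e$ preserves this property. Applying $\mathrm{Id}-M_e$, for $e\notin S$, allows the factor for $e$ to be dropped. Indeed, let $f$ be the current function and $\nabla$ the product of the other remaining factors. Then $\nabla f$ is invariant along $V_e^\perp$, so
\[
\nabla(\mathrm{Id}-M_e)f=(\mathrm{Id}-M_e)\nabla f=0 .
\]
At the end no factors remain, so $y'F_S=0$. This proves the claim.

Applying the pseudoinverse of the matrix $(c_e)_{e\in S}$ gives $F_S=\sum_{e\in S}c_eh_{e,S}$, where each $h_{e,S}$ is a fixed linear combination of the coordinates of $F_S$. Take $h_e:=\sum_{S\ni e}h_{e,S}$.
\end{proof}

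For the second lemma we use a theorem of \citet[Section 5]{hartz}. For a subspace $V\subseteq\C^d$, let $\mathcal F(V):=\bigoplus_{j\ge0}V^{\otimes j}$ be the Hilbert direct sum. For any subspaces $V_1,\dots,V_i$ of $\C^d$, the algebraic sum $\mathcal F(V_1)+\dots+\mathcal F(V_i)$ is closed in $\mathcal F(\C^d)$.

\begin{lemma}\label{lem:gauss}
Let $P_0$ be a nondegenerate Gaussian law. If $F$ has a square-integrable representation, then it has one with $\sum_e\|h_e\|_2^2\le C\|F\|_2^2$, where $C$ does not depend on $F$.
\end{lemma}

\begin{proof}
First consider a standard Gaussian vector in $\R^d$. For a subspace $V$, let $\mathcal H(V)$ be the square-integrable functions of its projection onto $V$. The Wiener chaos decomposition identifies $\mathcal H(\R^d)$ isometrically with the real symmetric tensors in $\mathcal F(\C^d)$, and $\mathcal H(V)$ with those in $\mathcal F(V^{\C})$ \citep[Chapter 4]{janson}. By Hartz's theorem, a limit of elements of $\sum_i\mathcal H(V_i)$ is a sum of elements of the spaces $\mathcal F(V_i^{\C})$. Symmetrizing and taking real parts leaves the limit unchanged and puts each summand in $\mathcal H(V_i)$. Hence every finite sum $\sum_i\mathcal H(V_i)$ is closed.

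We now absorb the vectors $c_e$ into extra Gaussian coordinates. After an affine change of variables, $W\sim P_0$ is standard Gaussian. Let $\zeta$ be an independent standard Gaussian vector in the space containing the $c_e$. The map $F\mapsto\zeta'F(W)$ is an isometry, and it sends $c_eh_e$ to a function of $(L_eW,c_e'\zeta)$.

Suppose that $F$ is an $L^2$ limit of functions with square-integrable representations. By the first paragraph applied to $(W,\zeta)$,
\[
\zeta'F(W)=\sum_ef_e(L_eW,c_e'\zeta)
\]
for some square-integrable $f_e$. Multiply by $\zeta$ and take expectations given $W$. The left side becomes $F(W)$. Since $\E[\zeta|c_e'\zeta]$ is a multiple of $c_e$, the term for $e$ becomes $c_e$ times a square-integrable function of $L_eW$. So $F$ has a square-integrable representation. The bounded operator $(h_e)\mapsto\sum_ec_eh_e$ therefore has closed range, and the open mapping theorem gives the bound.
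\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stable}}]
For $\nu\in\cM$ at finite distance from $m$, $r_e$ is the residual of $m_e-\nu_e$ given $L_eW$. This gives both lower bounds.

Let $c_e$ be the columns of the orthogonal projection in $\R^{\cE}$ whose kernel is $\{(x_t-x_u)_{(u,t)\in\cE}:x\in\R^T\}$. An array $\nu$ is coherent if and only if $\sum_ec_e\nu_e=0$. Hence
\[
F:=-\sum_ec_er_e=\sum_ec_e(m_e-r_e),
\]
and the last expression is a representation of $F$.

For (a), we may assume $\|r\|_\infty<\infty$. Lemma~\ref{lem:sup} gives a representation $F=\sum_ec_eh_e$ with $\|h\|_\infty\le C\|r\|_\infty$. Then $\nu:=m-r-h$ is admissible and $m-\nu=r+h$. The constant depends only on the graph, and there are finitely many graphs for each $T$. For (b), the $L^2(P_0)$ norm is equivalent to a Gaussian $L^2$ norm, and the same argument applies with Lemma~\ref{lem:gauss}.
\end{proof}

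\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sharp}}]
Among square-integrable arrays, let $\mathcal A$ be the coherent ones and $\mathcal H$ those whose entries are functions of $X_t-X_u$. By Corollary~\ref{cor:three}(a) with $Z$ omitted, $\mathcal A\cap\mathcal H$ is the linear model. For any $x\in\R^T$, $\sum_{u<t}(x_t-x_u)^2=T\sum_t(x_t-\bar x)^2$. So the TWFE fit is the projection of $m$ onto $\mathcal A\cap\mathcal H$, and $\xi$ ranges over the orthogonal complement of $\mathcal A\cap\mathcal H$ in $\mathcal A$. Also, $r$ is the residual from projecting $\xi$ onto $\mathcal H$.

The best constant is therefore $1/(1-c^2)$, where $c$ is the cosine of the angle between $\mathcal A$ and $\mathcal H$ after their intersection is removed. Equivalently, $c^2$ is the supremum of $\|\Pi_{\mathcal A}h\|_2^2$ over unit vectors $h\in\mathcal H$ orthogonal to $\mathcal A\cap\mathcal H$. We diagonalize this quadratic form, whose eigenspace for the eigenvalue one is $\mathcal A\cap\mathcal H$.

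Let $\mathsf B$ be the incidence matrix, whose column $b_{(u,t)}$ has $1$ in position $t$ and $-1$ in position $u$. The projection $\Pi_{\mathcal A}$ acts pointwise as $\mathsf B'\mathsf B/T$. Expand $h_e$ in orthonormal Hermite polynomials of $(2\Sigma)^{-1/2}(\varepsilon_t-\varepsilon_u)$. For two cells, these standardized vectors have cross-covariance $\rho_{ee'}I_k$, with $\rho_{ee'}=b_e'b_{e'}/2$. Hermite polynomials with different multi-indices are then orthogonal, and those with the same multi-index of degree $j$ have inner product $\rho_{ee'}^j$. The form thus splits into blocks $\frac2T(\rho_{ee'}^{j+1})_{e,e'}$. These equal
\[
\frac2T\big\{I+2^{-j-1}(\mathsf B'\mathsf B-2I)\big\}\ \ (j\text{ even}),\qquad
\frac2T\big\{I+2^{-j-1}(|\mathsf B|'|\mathsf B|-2I)\big\}\ \ (j\text{ odd}),
\]
where $|\mathsf B|$ is taken entrywise. The only nonzero eigenvalue of $\mathsf B'\mathsf B$ is $T$. Since $|\mathsf B||\mathsf B|'=(T-2)I+\mathbf{11}'$, the nonzero eigenvalues of $|\mathsf B|'|\mathsf B|$ are $2T-2$ and $T-2$.

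For $j=0$ the block has eigenvalues $0$ and $1$. For $j=1$ its two largest distinct eigenvalues are $1$ and $1/2$. For both $j=2$ and $j=3$ its largest eigenvalue is $\frac2T\{1+(T-2)/8\}=(T+6)/(4T)$, and for larger $j$ it is smaller. So $c^2=\max\{1/2,(T+6)/(4T)\}$, which gives the stated constant.
\end{proof}

\section{Proofs for Section~\ref{sec:estimation}}

\begin{lemma}\label{lem:approx}
For every distribution in $\mathcal P(\delta)$ and all dyadic $\lambda,R\ge1$, there is $p_{\lambda,R}\in\cQ_e(4\lambda R)$ with
\[
\sup_{|w|\le R}|m_e(w)-p_{\lambda,R}(w)|\le CR^q(\lambda^{-s}+\delta).
\]
\end{lemma}

\begin{proof}
Theorem~\ref{thm:stable}(a) gives $\nu\in\cM$ with $\|m-\nu\|_\infty\le C\delta$. In particular, each entry of $\nu$ is bounded by $C(1+|w|)^q$. Let $\kappa$ be a real kernel whose Fourier transform is smooth, supported in the unit ball, and equal to one near zero. Set $\kappa_\lambda:=\lambda^N\kappa(\lambda\,\cdot)$ and $\nu^\lambda:=\kappa_\lambda*\nu$, which is admissible.

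The kernel integrates to one and all its higher moments vanish. By Assumption~\ref{ass:reg}(iii), $m_e(w+y)$ differs from its Taylor polynomial at $w$ of degree $\lceil s\rceil-1$ by at most $C|y|^s(1+|w|)^q(1+|y|)^q$. Therefore
\begin{equation}\label{eqn:smooth}
|\nu_e^\lambda(w)-m_e(w)|\le C\delta+C\lambda^{-s}(1+|w|)^q .
\end{equation}

By the Paley--Wiener theorem, $|\kappa(x+\mathrm iy)|\le C_M(1+|x|)^{-M}\exp|y|$ for every $M$. So $\nu_e^\lambda$ is entire and satisfies $|\nu_e^\lambda(x+\mathrm iy)|\le C(1+|x|)^q\exp(\lambda|y|)$. For $|w|\le R$, apply Cauchy's estimate to $z\mapsto\nu_e^\lambda(zw)$ on the circle $|z|=3$. The homogeneous Taylor term of degree $j$ at the origin, evaluated at $w$, is at most $CR^q\exp(3\lambda R)3^{-j}$. The terms with $j>4\lambda R$ thus sum to at most $CR^q\exp(-\lambda R)\le CR^q\lambda^{-s}$.

Coherence and the vanishing of derivatives along $V_{e'}^\perp$ hold degree by degree. The Taylor polynomial of the array $\nu^\lambda$ of degree $4\lambda R$ is therefore admissible. Take $p_{\lambda,R}$ to be its entry for $e$ and use \eqref{eqn:smooth}.
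\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:balance}}]
Let $\Lambda\ge1$ be dyadic with $\delta\le\Lambda^{-s}$. Put $p_{1/2,R}:=0$ and $f_{\lambda,R}:=(p_{\lambda,R}-p_{\lambda/2,R})\mathbf 1_{S_R}$. Lemma~\ref{lem:approx} and the bound on $m_e$ give $|f_{\lambda,R}|\le CR^q\lambda^{-s}\mathbf 1_{S_R}$ for $\lambda\le\Lambda$, and
\[
\Big|m_e(w)-\sum_R\sum_{\lambda\le\Lambda}f_{\lambda,R}(w)\Big|\le C\Lambda^{-s}(1+|w|)^q .
\]
Since $f_{\lambda,R}$ lies in the range of $H_{\lambda,R}$,
\[
|\langle a,f_{\lambda,R}\rangle_n|\le\|H_{\lambda,R}a\|_n\|f_{\lambda,R}\|_n\le C\lambda^{-s}R^q\hat P_R^{1/2}\|H_{\lambda,R}a\|_n .
\]
Sum over $\lambda$ and $R$. If $\delta>0$, take the largest permitted $\Lambda$, for which $\Lambda^{-s}<2^s\delta$. If $\delta=0$, let $\Lambda\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rate}: upper bounds}]
The weights
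\[
a_i^*:=\ind{G_i=g}-U_i\,\frac{\P(G=g|W_i)}{\P(U=1|W_i)}
\]
are feasible in \eqref{eqn:program}. Given the covariates, they are independent, have mean zero, and are bounded by $1/\epsilon$. By Theorem~\ref{thm:hidden}(c),
\[
\E\big[\|H_{\lambda,R}a^*\|_n^2\,\big|\,W_1,\dots,W_n\big]\le\frac{\mathrm{rank}(H_{\lambda,R})}{\epsilon^2n}\le C\min\Big\{\frac{(\lambda R)^{d_e}}n,1\Big\}.
\]
Minkowski's inequality gives
\[
\{\E\,\cI_e(a^*)^2\}^{1/2}\le C\sum_RR^{q+d_e/2}\,\P(W\in S_R)^{1/2}\ \sum_\lambda\lambda^{-s}\min\{\lambda^{d_e/2}n^{-1/2},1\}\le C\psi_n(d_e).
\]
The sum over $R$ is bounded because of the exponential moment. The sum over $\lambda$ is geometric on each side of $\lambda^{d_e}=n$. Since $\hat a$ solves \eqref{eqn:program}, it follows that
\begin{equation}\label{eqn:objective}
\E\big[\cI_e(\hat a)^2+n^{-1}\|\hat a\|_n^2\big]\le C\psi_n(d_e)^2 .
\end{equation}

Write $v_i:=\Delta_{e,i}-m_e(W_i)$ and $\theta:=\ATT(g,t)$, which is uniformly bounded. Then
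\[
\langle\hat a,\Delta_e\rangle_n-\hat\pi_g\theta
=\langle\hat a,m_e\rangle_n+\frac1n\sum_iU_i\hat a_iv_i+\frac1n\sum_i\ind{G_i=g}(v_i-\theta).
\]
By Proposition~\ref{prop:balance} and \eqref{eqn:objective}, the first term has root mean square at most $C\{\psi_n(d_e)+\delta\}$. The weights are bounded and depend only on covariates and cohorts. Given these, the second term has mean zero and variance at most $C/n$. The third is an average of i.i.d.\ mean-zero variables with bounded variance.

Finally, $\tilde\pi_g\ge\epsilon$ and $|\tilde\pi_g-\hat\pi_g|\le|\hat\pi_g-\pi_g|$. Dividing by $\tilde\pi_g$ proves (a) for each cell. Estimating the cohort shares adds $O(n^{-1/2})$ for $\ATT^o$.

For the upper bounds in (b) and (c), use this estimator if $\delta\le n^{-s/N}$. Otherwise use the estimator for the specification $L_e=I_N$, which has $r=0$ and effective dimension $N$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rate}: lower bounds}]
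In case (c), let $A\subseteq\{g,\dots,T\}$ be the maximizing cut, so that $t\in A$. In case (b), let $g=2$ and let $A$ attain $d^*$. Replacing $A$ by its complement if necessary, we again have $A\subseteq\{g,\dots,T\}$.

\emph{Step 1: a submodel.} Let $V$ be a subspace of dimension $d\ge1$, and let $x\in\R^d$ be orthonormal coordinates of the projection of $w$ onto $V$. Let $\Phi$ be the standard Gaussian law on $\R^d$. Make all groups equally likely. In cohort $g$, let $W\sim N(0,I_N)$. In every other group, let $W$ have density $p(x)\in[1/2,5/4]$ relative to $N(0,I_N)$.

Let $\zeta\in\{-1,1\}$ satisfy $\E[\zeta|W,G]=f(x)$, and set $Y_{t'}(0)=\ind{t'\in A}\zeta$ in every period $t'$. Give cohort $g$ treated outcomes equal to zero, and give the other cohorts zero treatment effects. All observed outcomes in cohort $g$ are then zero. The target is a fixed nonzero multiple of $\int f\,d\Phi$.

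If $f$ has H\"older norm at most one, Assumptions~\ref{ass:sampling}--\ref{ass:reg} hold. If $V=V_A$, then $r=0$ by the construction in Theorem~\ref{thm:hidden}(b). For any $V$, $\|r\|_\infty\le2\|f\|_\infty$. Taking $p=1$ and the constants $f=\pm cn^{-1/2}$, for which $r=0$, gives the lower bound $cn^{-1/2}$ by the usual two-point argument.

\emph{Step 2: two priors.} Fix an integer $J\ge1$. Divide $[0,1]^d$ into cubes of side $h$, where $h^{-1}=\lceil n^{(1+2/J)/d}\rceil$, and split each cube into two halves. Let $\chi_j$ equal $1$ on the first half of cube $j$, a negative constant on the second half, and zero elsewhere, with $\int\chi_j\,d\Phi=0$. For large $n$, $\chi_j\ge-2$. Let $\beta_j$ be the rescaled copy, supported in the interior of the first half, of a fixed nonzero smooth function with values in $[0,1]$. For $\rho_j\in[0,1/4]$ and $\sigma_j\in\{-1,1\}$, set
\[
p=1+\sum_j\rho_j\chi_j,\qquad f=\tau\sum_j\frac{\sigma_j}{1+\rho_j}\,\beta_j .
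\]
There is $c_0>0$ such that $f$ has H\"older norm at most one whenever $0<\tau\le c_0h^s$.

Let $M$ be binomial with $J+1$ trials and success probability $1/2$. Put $\rho:=M/(4J+4)$ and $\sigma:=(-1)^M$. Differences of order $J+1$ annihilate polynomials of degree $J$, so $\E[\sigma\rho^i]=0$ for $i=0,\dots,J$. On the other hand,
\[
\E\frac{\sigma}{1+\rho}=\int_0^1\E[\sigma y^\rho]\,dy=\int_0^1\Big(\frac{1-y^{1/(4J+4)}}2\Big)^{J+1}dy>0 .
\]
Under the first prior, the pairs $(\rho_j,\sigma_j)$ are independent copies of $(\rho,\sigma)$. Under the second, they are independent copies of $(\rho,-\sigma)$. The two laws have the same moments up to degree $J$.

\emph{Step 3: the mixtures are close.} The law of an observation from cohort $g$ does not depend on $(p,f)$. Any other observation contributes the likelihood factor $p(x)\{1+\zeta f(x)\}$. On cube $j$ this equals
\[
1+\rho_j\chi_j(x)+\zeta\tau\sigma_j\beta_j(x),
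\]
which is affine in $(\rho_j,\sigma_j)$. Outside the cubes it equals one. The two mixture likelihoods therefore coincide on the event that no cube contains more than $J$ observations. Under every distribution in the submodel, the complement of this event has probability at most $h^{-d}(Cnh^d)^{J+1}\le C_J/n$. So the total variation distance between the mixtures tends to zero.

\emph{Step 4: the targets are separated.} The sum $\sum_j\int\beta_j\,d\Phi$ is bounded away from zero. Under the two priors, $\int f\,d\Phi$ therefore has means of opposite signs and of size at least $c_J\tau$. Its variance is at most $C\tau^2h^d$. By Chebyshev's inequality, it lies within $c_J\tau/2$ of its mean with probability tending to one. The sign of an estimator is a test between the mixtures, and by Step 3 its two error probabilities sum to at least $1-o(1)$. Hence the minimax root mean squared error is at least $c_J'\tau$ for all large $n$, uniformly in $\tau$.

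If $\dim V_A\ge1$, apply this with $V=V_A$ and $\tau=c_0h^s$. If $\delta>0$, apply it again with $V=\R^N$ and $\tau=\min\{\delta/2,c_0h^s\}$. In both cases $h^s$ is of order $n^{-(s/d)(1+2/J)}$. Taking $J\ge2s/\eta$ and combining these bounds with the one from Step 1 completes the proof.
\end{proof}

\end{document}
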